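\documentclass[oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Coupling bounds for well-conditioned log-concave image restoration models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the random-scan Gibbs sampler for a density proportional to $e^{-U}$ on $(0,1)^N$ or $\R^N$, assuming only that $mI\preceq\nabla^2U\preceq LI$. If $\kappa=L/m$ is less than $(7+2\sqrt{10})/3\approx4.44$, two equilibrium copies driven by the same random numbers approach each other at a dimension-free exponential rate per sweep. From initial laws of polynomially bounded relative entropy, an explicit coupling then coalesces in $O(N\log N)$ steps. For arbitrary $\kappa$ on $\R^N$, and such initial laws, we give a Gibbs sampler with an auxiliary noisy observation whose copies coalesce with probability $1-\epsilon$ after $O(\kappa N\log^{5/2}(3N\kappa/\epsilon))$ one-dimensional draws. No monotonicity, sparsity or bound on third derivatives is required.
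\end{abstract}

\maketitle

\section{Introduction}

Suppose that an $N$ pixel image $x$ has prior density proportional to $e^{-V}$, and that we observe a copy $y$ corrupted by independent $Normal(0,\sigma^2)$ errors. The posterior density is proportional to
\begin{equation}\label{eq:post}
\exp\left\{-\frac{|x-y|^2}{2\sigma^2}-V(x)\right\},
\end{equation}
where $|\cdot|$ is the Euclidean norm. In the model of A.~L. Gibbs \cite{Gib}, $x$ lies in the unit cube and $V(x)=\frac{\gamma^2}{2}\sum_{\langle i,j\rangle}(x_i-x_j)^2$. We consider any probability measure $\pi\propto e^{-U}$ on $\Omega=(0,1)^N$ or $\Omega=\R^N$, where $U\in C^2(\R^N)$ has Hessian $H$ satisfying
\begin{equation}\label{eq:hess}
mI\preceq H(x)\preceq LI\quad\text{for all }x\in\R^N,\qquad m>0.
\end{equation}
The condition number is $\kappa:=L/m$, and we put $\delta:=(\kappa-1)/(\kappa+1)$.

One step of the Gibbs sampler uses a uniform site $i$ and an independent uniform number $\xi\in(0,1)$. It replaces $x_i$ by the $\xi$-quantile of the conditional law $\pi(\cdot\,|\,x_{-i})$. Composing $n$ independent steps gives a random map $\Phi_n:\Omega\to\Omega$. Two copies $X^n=\Phi_n(X^0)$ and $Z^n=\Phi_n(Z^0)$, with $(X^0,Z^0)$ independent of the steps, are said to use \emph{common random numbers} (see \cite{SR} for recent work on this coupling). In a \emph{maximal} step, the copies use the same site and their two conditional laws are coupled maximally.

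Gibbs used the monotonicity of her model to prove convergence in the Wasserstein metric in $O(N\log N)$ steps. Jovanovski \cite{Jov} turned this into a bound in total variation $d_{TV}$: once two copies are close, maximal steps make them agree at every site. This is a form of one-shot coupling \cite{RR,MS}, and he suggested that it could be used for many other models. The difficulty in doing so is to bring the copies close in the first place. Apart from monotone models, efficient couplings are known under Dobrushin-type conditions \cite{WW} and for Gaussian targets \cite{CPZ}.

Under \eqref{eq:hess} alone, Ascolani, Lavenant and Zanella \cite[Theorem 3.2]{ALZ} proved that the kernel $P$ of the sampler contracts relative entropy:
\begin{equation}\label{eq:alz}
\KL(\mu P\,|\,\pi)\le\left(1-\frac1{\kappa N}\right)\KL(\mu\,|\,\pi).
\end{equation}
(They allow convex functions of single coordinates to be added to $U$, so the cube follows by penalization and lower semicontinuity.) This bounds the mixing time, but it gives no coupling that one can simulate. Unbiased Monte Carlo estimation \cite{JOA} needs such a coupling, and the efficiency theory of \cite{PP} takes its contractivity as a hypothesis.

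There is a real obstruction to the usual argument. An update at site $i$ depends on the $i$th column of $H$ along the entire $i$th coordinate line. Columns taken from different points need not form a matrix of bounded norm. As a result, common random numbers can increase the mean square distance even when $\kappa=1+O(N^{-1/2})$; an example follows Lemma~\ref{lem:quant}. We show that the copies nevertheless synchronize, up to a condition number that does not depend on $N$. Define
\[
\kappa_0:=\frac{7+2\sqrt{10}}{3}\approx4.44,\qquad \eta:=1-\frac52\delta^2,
\]
so that $\eta>0$ exactly when $\kappa<\kappa_0$.

\begin{thm}\label{thm:1}
Assume \eqref{eq:hess} with $\kappa<\kappa_0$. Let $X^0$ and $Z^0$ each have law $\pi$, with any joint law, and use common random numbers. If $n(t)$ is an independent Poisson variable of mean $Nt$, then
\[
\E|X^{n(t)}-Z^{n(t)}|^2\le\frac{4N}{m}e^{-\eta t/2}.
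\]
For deterministic $n\ge1$ we have $\E|X^n-Z^n|^2\le 12m^{-1}N\sqrt n\,e^{-\eta n/(2N)}$.
\end{thm}

To obtain coalescence, make step $n$ maximal if $3\cdot4^k<n\le4^{k+1}$ for some integer $k\ge0$, and use common random numbers otherwise. This coupling uses only the current pair of images and their one-dimensional conditional laws.

\begin{thm}\label{thm:2}
Assume \eqref{eq:hess} with $\kappa<\kappa_0$, and let the laws of $X^0$ and $Z^0$ have relative entropy at most $\Delta$ with respect to $\pi$. Under the coupling just described,
\[
\mathbb P[X^n\ne Z^n]\le C\big(N^2+\sqrt\Delta\big)e^{-cn/N}\qquad\text{for all }n,
\]
where $c,C>0$ depend only on $\kappa$. On the cube this holds for arbitrary initial images, with $\Delta=(N+1)(\sup_\Omega U-\inf_\Omega U)$.
\end{thm}

For \eqref{eq:post}, these theorems cover every $y$ and every convex $V\in C^2(\R^N)$ with $\sigma^2\|\nabla^2V\|\le3.44$, where $\|\cdot\|$ is the operator norm. They also cover non-convex $V$ with $\sigma^2\|\nabla^2V\|\le0.63$. They do not cover Gibbs' model when $\gamma\sigma$ is large.

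For larger $\kappa$ we modify the sampler. Let $\Omega=\R^N$, and fix $h>0$ and an integer $n_0$. A \emph{round} starting from $x$ first draws a noisy observation $y=x+\sqrt h\,\zeta$, with $\zeta$ standard normal. It then makes $n_0$ Gibbs steps from $x$ for the restoration posterior
\[
\pi_y(dx)\propto e^{-|x-y|^2/(2h)}\,\pi(dx).
\]
Every draw comes from a full conditional of the joint law of image and observation, so a round preserves $\pi$ exactly.

\begin{thm}\label{thm:3}
There are absolute constants $c,C>0$ with the following property. Assume \eqref{eq:hess} on $\Omega=\R^N$, with any $\kappa$. Let $\epsilon\in(0,1)$, let both initial laws have relative entropy at most $\Delta$, where $\Delta\ge1$, and put
\[
\ell=\log\frac{3N\kappa\Delta}{\epsilon},\qquad h=\frac{c}{L\sqrt\ell},\qquad n_0=\lceil CN\ell\rceil,\qquad k=\lceil C\kappa\ell^{3/2}\rceil.
\]
Run two copies for $2k+1$ rounds with the same noise vectors $\zeta$, using common random numbers in the first $2k$ rounds and maximal steps in the last. Then the final images are equal with probability at least $1-\epsilon$.
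\end{thm}

This takes $O(\kappa N\ell^{5/2})$ one-dimensional draws, which matches the mixing bound from \eqref{eq:alz} up to logarithms. The auxiliary variable is that of the proximal sampler \cite{LST,CCSW}. Its known Wasserstein contraction requires exact $N$-dimensional draws from $\pi_y$, suitably coupled for different values of $y$. Theorem~\ref{thm:3} shows that single-site quantile updates supply a good enough coupling.

Sections \ref{sec:2}, \ref{sec:3} and \ref{sec:4} prove the three theorems in order. We close with a remark on the method and its limits.

\section{From the Hessian to synchronization}\label{sec:2}

We use two standard facts \cite{BGL}. If $\mu\propto e^{-W}$ on a convex domain and $\nabla^2W\succeq mI$, then
\begin{align}
\Var_\mu f&\le\int\nabla f^T(\nabla^2W)^{-1}\nabla f\,d\mu\le\frac1m\int|\nabla f|^2d\mu,\label{eq:bl}\\
\KL(\mu'\,|\,\mu)&\le\frac1{2m}\int\Big|\nabla\log\frac{d\mu'}{d\mu}\Big|^2d\mu'.\label{eq:lsi}
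\end{align}
For vector-valued $f$, $\Var f$ is the sum of the variances of its components. We write $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the standard basis vectors.

We begin by differentiating a quantile. The equation obtained is the one-dimensional Helffer--Sj\"ostrand equation.

\begin{lem}\label{lem:quant}
Let $W(z,\theta)$ be $C^2$ on $\R\times\R^d$, with bounded second derivatives and $W_{zz}\ge m>0$. Let $\nu\propto e^{-W(\cdot,\theta)}$ on $(0,1)$ or on $\R$. Put $w=\nabla_\theta W_z$ and $\mathcal Lf=f''-W_zf'$. The $\xi$-quantile $Q$ of $\nu$ is $C^1$ in $\theta$, and $\nabla_\theta Q=a(Q)$ for a function $a$ with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal La=W_{zz}a+w$.
\item[(ii)] $|a|\le m^{-1}\sup_z|w|$.
\item[(iii)] $\int f\mathcal Lf\,d\nu\le0$ for every polynomial $f$ in the components of $a$ with no constant term.
\item[(iv)] $\int|Ya|^2d\nu\le m^{-2}\int|Yw|^2d\nu$ for every constant matrix $Y$.
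\end{enumerate}
\end{lem}

\begin{proof}
Write $\nu(z)$ for the density and $F$ for the distribution function. Implicit differentiation of $F(Q)=\xi$ gives
\[
a(z)=-\Cov_\nu\big(\nabla_\theta W,\mathbf 1_{(z,\infty)}\big)/\nu(z).
\]
Hence $a'-W_za=\nabla_\theta W-\int\nabla_\theta W\,d\nu$, and differentiating in $z$ proves (i).

Let $b=m^{-1}\sup_z|w|$ and let $v$ be a unit vector. Both functions $bW_z\pm v\cdot\nabla_\theta W$ are nondecreasing, so they have nonnegative covariance with $\mathbf 1_{(z,\infty)}$. The covariance of $W_z$ with this indicator is $\nu(z)$ on $\R$. On $(0,1)$ it is $\nu(z)-F(z)\nu(1)-(1-F(z))\nu(0)$. In either case $|v\cdot a|\le b$, which is (ii).

On $(0,1)$ the function $a$ vanishes at both endpoints. On $\R$ it is bounded, $a'$ grows at most linearly, and $\nu$ has Gaussian tails. Integration by parts therefore gives $\int f\mathcal Lf\,d\nu=-\int(f')^2d\nu$, proving (iii). Finally, (i) and (iii) give $m\int|Ya|^2d\nu\le-\int Ya\cdot Yw\,d\nu$, which implies (iv).
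\end{proof}

Apply the lemma with $z=x_i$ and $\theta=x_{-i}$, and regard the resulting function as a vector $a_i(x)\in\R^N$ with $i$th entry zero. An update at site $i$ that produces the image $x$ has Jacobian
\begin{equation}\label{eq:M}
M_i(x)=I-e_ie_i^T+e_ia_i(x)^T.
\end{equation}
These matrices are uniformly bounded by (ii).

\begin{rem*}
Take $U(x)=\frac12|x|^2+\beta x_1\sqrt{1+|x|^2}$ on $\R^N$, for small $\beta>0$. Then $\|H-I\|\le3\beta$. Perturb the origin in direction $e_1$. For every $i\ne1$, equation (i) on the $i$th axis has $W_{zz}=1$ and forcing term $\beta z/\sqrt{1+z^2}$ in this direction. One step therefore multiplies the mean square perturbation by $(1-1/N)(1+c_0\beta^2)$, for an absolute constant $c_0>0$. This exceeds $1$ once $\beta$ is a large multiple of $N^{-1/2}$.
\end{rem*}

We therefore condition on the \emph{current} image, as is done for Markov jump linear systems \cite{CFM}. Let $X^0\sim\pi$, let $J^n$ be the Jacobian of $\Phi_n$ at $X^0$, and set
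\[
G_n(x):=\E\big[J^n(J^n)^T\,\big|\,X^n=x\big].
\]
Write $\Pi_i$ for conditional expectation under $\pi$ given $x_{-i}$. Given the chosen site $i$ and $X^n_{-i}$, the new pixel is independent of $J^n$. Moreover $X^{n+1}$ has law $\pi$ whichever site is chosen. It follows that
\begin{equation}\label{eq:rec}
G_{n+1}=\frac1N\sum_{i=1}^NK_i(G_n),\qquad K_i(G):=M_i\,(\Pi_iG)\,M_i^T.
\end{equation}

By \eqref{eq:hess} we can write $H=\frac{L+m}2(I+\delta S)$ with $S(x)$ symmetric and $\|S(x)\|\le1$. Let $\|\cdot\|_2$ denote the $L^2(\pi)$ norm of a vector field. In the next two lemmas $G$ is a bounded field of positive semidefinite matrices, and $K_i=K_i(G)$.

\begin{lem}\label{lem:line}
For every $i$ we have $\|K_ie_i\|_2\le\delta\|K_iSe_i\|_2$.
\end{lem}

\begin{proof}
Fix $x_{-i}$ and write $K=K_i$. The matrix $\Pi_iG$ is constant on this line, so it equals $\sum_rv_rv_r^T$ for constant vectors $v_r$. Put $\psi_r=a_i\cdot v_r$. Lemma~\ref{lem:quant}(i) says that $\mathcal L\psi_r=(HM_iv_r)_i$.

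For $j\ne i$ we have $K_{ji}=\sum_r(v_r)_j\psi_r$, and so $\mathcal LK_{ji}=(KH)_{ji}$. On the diagonal, $K_{ii}=\sum_r\psi_r^2\ge0$ and
\[
\tfrac12\mathcal LK_{ii}=(KH)_{ii}+\sum_r(\psi_r')^2\ge(KH)_{ii}.
\]
By Lemma~\ref{lem:quant}(iii), each product $K_{ji}(KH)_{ji}$ has nonpositive conditional expectation. Summing over $j$ and integrating over $x_{-i}$ gives
\[
\int Ke_i\cdot K(I+\delta S)e_i\,d\pi\le0.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

We measure symmetric matrix fields in the norm $\|\cdot\|_*$ given by
\[
\langle A,B\rangle_*:=\int\Big(\tr(AB)+\sum_jA_{jj}B_{jj}\Big)d\pi.
\]
Let $A^{(i)}$ be $A$ with row and column $i$ deleted. The extra weight on the diagonal yields the identity
\begin{equation}\label{eq:split}
\langle A,B\rangle_*=\langle A^{(i)},B^{(i)}\rangle_*+2\int Ae_i\cdot Be_i\,d\pi.
\end{equation}

\begin{lem}\label{lem:energy}
If $\kappa<\kappa_0$, then $\sum_i\langle G,K_i-G\rangle_*\le-\frac\eta2\|G\|_*^2$.
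\end{lem}

\begin{proof}
Put $E_i=K_i-G$ and
\[
\Gamma^2:=\int\|G\|_F^2\,d\pi=\sum_i\|Ge_i\|_2^2,\qquad D^2:=\sum_i\Big(\|E_i^{(i)}\|_*^2+\|E_ie_i\|_2^2\Big).
\]
Since $K_i^{(i)}=\Pi_iG^{(i)}$ and $\Pi_i$ is an orthogonal projection, we have $\langle G^{(i)},E_i^{(i)}\rangle_*=-\|E_i^{(i)}\|_*^2$. Also
\[
2\,Ge_i\cdot E_ie_i=|K_ie_i|^2-|Ge_i|^2-|E_ie_i|^2.
\]
Thus \eqref{eq:split} gives
\begin{equation}\label{eq:energy}
\sum_i\langle G,E_i\rangle_*=\sum_i\|K_ie_i\|_2^2-\Gamma^2-D^2.
\end{equation}

Let $A$ be any symmetric matrix, and let $v=se_i+u$ be a unit vector with $u\perp e_i$. By Cauchy--Schwarz,
\[
(v^TAv)^2\le\big(|Ae_i|^2+\|A^{(i)}\|_F^2\big)\big(s^4+4s^2|u|^2+|u|^4\big).
\]
The last factor is $1+2s^2|u|^2\le\frac32$. This bounds the operator norm of $A$, and since $|Se_i|\le1$ we get $\sum_i\|E_iSe_i\|_2^2\le\frac32D^2$.

Next, $\sum_i\|GSe_i\|_2^2=\int\|GS\|_F^2\,d\pi\le\Gamma^2$, because here all columns of $S$ are evaluated at the same point. Lemma~\ref{lem:line} and the triangle inequality now give
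\[
\sum_i\|K_ie_i\|_2^2\le\delta^2\Big(\Gamma+\sqrt{3/2}\,D\Big)^2\le\frac52\delta^2(\Gamma^2+D^2).
\]
So \eqref{eq:energy} is at most $-\eta\Gamma^2$. To finish, note that $\|G\|_*^2\le2\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $G(t)$ be the average of $G_n$ over the law of $n(t)$. It is bounded and positive semidefinite, $G(0)=I$, and by \eqref{eq:rec} it solves $\frac d{dt}G=\sum_i(K_i(G)-G)$. Lemma~\ref{lem:energy} gives $\|G(t)\|_*^2\le2Ne^{-\eta t}$. Since $\int\tr G\,d\pi\le\sqrt{N/2}\,\|G\|_*$, we obtain
\begin{equation}\label{eq:jac}
\E\|J^{n(t)}\|_F^2\le Ne^{-\eta t/2}.
\end{equation}
Applying \eqref{eq:bl} to each realization of the random map yields $\E\Var_\pi\Phi_{n(t)}\le m^{-1}Ne^{-\eta t/2}$. A Poisson variable of mean $n\ge1$ equals $n$ with probability at least $1/(3\sqrt n)$, so also
\begin{equation}\label{eq:var}
\E\Var_\pi\Phi_n\le3m^{-1}N\sqrt n\,e^{-\eta n/(2N)}.
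\end{equation}
Finally, $\E|\Phi_n(X^0)-\Phi_n(Z^0)|^2\le4\E\Var_\pi\Phi_n$ for any joint law with both marginals equal to $\pi$.
\end{proof}

\section{From synchronization to coalescence}\label{sec:3}

This section follows the argument of \cite{Jov}. Consider two densities $\nu\propto e^{-W}$ and $\tilde\nu\propto e^{-\tilde W}$ on the same interval, with $W''\ge m$. By \eqref{eq:lsi} and Pinsker's inequality,
\begin{equation}\label{eq:tv}
d_{TV}(\nu,\tilde\nu)\le\frac{\sup|W'-\tilde W'|}{2\sqrt m}.
\end{equation}
So a maximal step from $(x,z)$ fails to match the chosen pixels with probability at most $L|x-z|/(2\sqrt m)$. A successful step cannot increase the distance. If all steps succeed and every site is visited, the images are equal. Hence $r$ maximal steps leave them unequal with probability at most
\begin{equation}\label{eq:shot}
\frac{rL|x-z|}{2\sqrt m}+Ne^{-r/N}.
\end{equation}

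\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $r$ be a power of $4$. By \eqref{eq:alz} and Pinsker's inequality, the laws of $X^r$ and $Z^r$ are within $\beta_r:=\sqrt\Delta\,e^{-r/(2\kappa N)}$ of $\pi$ in total variation. Outside an event of probability at most $2\beta_r$, they therefore agree with two variables of law $\pi$ that are independent of all later random numbers.

Steps $r+1,\dots,3r$ use common random numbers, and the next $r$ steps are maximal. By Theorem~\ref{thm:1} and \eqref{eq:shot},
\[
\mathbb P[X^{4r}\ne Z^{4r}]\le2\beta_r+3\kappa\sqrt N\,r^{5/4}e^{-\eta r/(2N)}+Ne^{-r/N}.
\]
The middle term is at most $CN^2e^{-\eta r/(4N)}$. Equal images remain equal, so for $n\ge4$ the result follows by choosing $r$ with $4r\le n<16r$. For $n<4$ it holds after increasing $C$.

For arbitrary initial images on the cube, put $\omega=\sup_\Omega U-\inf_\Omega U$. The first $\lfloor r/2\rfloor$ steps visit every site except with probability at most $Ne^{-\lfloor r/2\rfloor/N}$. Condition on such a sequence of sites, and reveal the resulting pixels in the order of their last updates. Each has conditional density at most $e^\omega$, so the image has density at most $e^{N\omega}$. Since $\pi$ has density at least $e^{-\omega}$, the relative entropy is at most $(N+1)\omega$. We apply \eqref{eq:alz} to the remaining steps up to time $r$ and continue as before.
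\end{proof}

\section{From small to arbitrary condition number}\label{sec:4}

We use the notation of Theorem~\ref{thm:3}, with $c\le1/10$. Set $\alpha:=hL=c/\sqrt\ell$ and $B:=hH$. The potential of $\pi_y$ has Hessian $(I+B)/h$, where $(\alpha/\kappa)I\preceq B\preceq\alpha I$. Let $\Phi^y$ be the map formed by $n_0$ steps for $\pi_y$, with the same random numbers for every $y$. By \eqref{eq:var},
\begin{equation}\label{eq:rho}
\E\Var_{\pi_y}\Phi^y\le h\rho^2\quad\text{for all }y,\qquad\rho^2:=3N\sqrt{n_0}\,e^{-n_0/(4N)}.
\end{equation}
For large $C$ we have $\rho\le e^{-C\ell/10}\le1$. Thus $\Phi^y(x)$ is nearly a function of $y$ alone. We will show that this function is a contraction in mean square.

Fix $y$ and a nonzero vector $v$, and define
\[
b:=\int v^TBv\,d\pi_y,\qquad u(x):=\frac d{d\theta}\Big|_{\theta=0}\Phi^{y+\theta v}(x+\theta v)-v.
\]
We need a bound on $u$ that loses no power of $N$. For this we replace the quadratic norm of Section~\ref{sec:2} by a Schatten norm with exponent close to $1$.

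\begin{lem}\label{lem:trace}
There is an absolute constant $C_0$ such that $\E\int|u|^2d\pi_y\le C_0\alpha b$.
\end{lem}

\begin{proof}
All integrals and conditional expectations $\Pi_i$ in this proof refer to $\pi_y$. Scale $v$ so that $\alpha b=1$. Then $\int|Bv|^2\le1$, and $|Bv|^2\le\alpha^2|v|^2\le\kappa$ everywhere.

Quantiles commute with translations. Hence $u$ is the $\theta$-derivative at $0$ of the sampler for the potential
\[
U(x+\theta v)+|x-y|^2/(2h).
\]
Treat $\theta$ as an additional coordinate, numbered $0$, which is never updated. Start the chain from $\pi_y$ with tangent vector $e_0$. Let $G_n(x)$ be the conditional second moment matrix of the tangent vector after $n$ steps, given that the image is $x$. Then $(G_n)_{00}=1$ and $\E\int|u|^2\le\int\tr G_{n_0}$. Formulas \eqref{eq:M} and \eqref{eq:rec} hold in dimension $N+1$, with sums over $1\le i\le N$.

Let $B^\circ$ be the off-diagonal part of $B$, padded with a zero row and column. Since $B$ and its diagonal both lie between $0$ and $\alpha I$, we have $\|B^\circ\|\le\alpha$. In Lemma~\ref{lem:quant} the convexity constant is now $1/h$, and
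\[
hw=(Bv)_ie_0+B^\circ e_i.
\]
In particular $1+|a_i|^2\le3\kappa\le e^\ell$.

Put $p=1+1/\ell\in(1,2)$. Write $G=G_n$ and $\bar G_i=\Pi_iG$, and define
\[
\Theta_n:=\int\tr G^p,\qquad d_i:=\Theta_n-\int\tr\bar G_i^p\ge0.
\]
We use two facts about positive semidefinite matrices \cite{Ara,Car}: the map $A\mapsto A^p$ is operator convex, and $\tr(A^{1/2}A'A^{1/2})^p\le\tr(A^p(A')^p)$. As $a_i\perp e_i$, we have $M_i^TM_i=I-e_ie_i^T+a_ia_i^T$. Since $p(1+|a_i|^2)^{p-1}\le6$, it follows that $(M_i^TM_i)^p\preceq I-e_ie_i^T+6a_ia_i^T$. The matrix $M_i\bar G_iM_i^T$ has the same eigenvalues as $\bar G_i^{1/2}M_i^TM_i\bar G_i^{1/2}$. So \eqref{eq:rec} implies
\begin{equation}\label{eq:theta}
N(\Theta_{n+1}-\Theta_n)\le\sum_{i=1}^N\Big(-d_i-\int(\bar G_i^p)_{ii}+6\int|\bar G_i^{p/2}a_i|^2\Big).
\end{equation}

We need three estimates. First, if $A\succeq0$ and $A_{00}=1$, then
\begin{equation}\label{eq:zero}
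(A^p)_{00}\le\|A\|^{p-1}\le e^8+e^{-8\ell}\tr A^p,
\end{equation}
as one sees by comparing $\|A\|$ with $e^{8\ell}$.

Second, $\Pi_i(G^p)-\bar G_i^p\succeq0$, so $\int(\bar G_i^p)_{ii}\ge\int(G^p)_{ii}-d_i$. The left side is nonnegative, and is therefore also at least half of the right side. With \eqref{eq:zero} this gives
\begin{equation}\label{eq:loss}
\sum_i\int(\bar G_i^p)_{ii}\ge\frac12\Big((1-e^{-8\ell})\Theta_n-e^8-\sum_id_i\Big).
\end{equation}

Third, for $s,t\ge0$ we have
\[
s^p-t^p-pt^{p-1}(s-t)\ge(p-1)(s^{p/2}-t^{p/2})^2.
\]
Indeed, for $t=1$ this is the weighted arithmetic--geometric mean inequality $(2-p)s^p+2(p-1)s^{p/2}\ge ps$. Apply it to every pair of eigenvalues of $G$ and $\bar G_i$, weight by the squared inner product of the corresponding unit eigenvectors, and sum. The term $\tr\bar G_i^{p-1}(G-\bar G_i)$ integrates to zero, so
\begin{equation}\label{eq:klein}
\int\|G^{p/2}-\bar G_i^{p/2}\|_F^2\le\ell d_i.
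\end{equation}

Now use Lemma~\ref{lem:quant}(iv) with $Y=\bar G_i^{p/2}$, which is constant on each line in direction $i$. By \eqref{eq:zero} and \eqref{eq:klein},
\begin{align*}
\sum_i\int|\bar G_i^{p/2}a_i|^2
&\le2\sum_i\int(Bv)_i^2(\bar G_i^p)_{00}+4\int\|G^{p/2}B^\circ\|_F^2+4\alpha^2\ell\sum_id_i\\
&\le2e^8+\big(2N\kappa e^{-8\ell}+4\alpha^2\big)\Theta_n+4\alpha^2\ell\sum_id_i.
\end{align*}
Insert this and \eqref{eq:loss} into \eqref{eq:theta}. We have $\alpha^2\le\alpha^2\ell\le1/100$ and $N\kappa e^{-8\ell}\le3^{-8}$. The coefficient of $\sum_id_i$ is therefore negative, and
\[
N(\Theta_{n+1}-\Theta_n)\le-\tfrac14\Theta_n+13e^8.
\]
Since $\Theta_0=1$, we get $\Theta_n\le52e^8$ for all $n$. H\"older's inequality then gives $\int\tr G_n\le(N+1)^{1-1/p}\Theta_n^{1/p}\le52e^9$.
\end{proof}

Fix $c\le1/10$ so that $2(C_0+1)c\le1/2$, and define the random function
\[
\bar\Phi(y):=\int\Phi^y(x)\,\pi_y(dx).
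\]

\begin{lem}\label{lem:contr}
For all $y,y'$ we have $\E|\bar\Phi(y)-\bar\Phi(y')|^2\le(1-hm)|y-y'|^2$.
\end{lem}

\begin{proof}
It suffices to bound $\E|\partial_v\bar\Phi(y)|^2$ and integrate along a segment. The derivatives of $\Phi^y(x)$ in $(x,y)$ are bounded by a deterministic constant, which justifies differentiating under the integrals below. Substituting $x+\theta v$ for $x$ in the definition of $\bar\Phi(y+\theta v)$ gives
\[
\partial_v\bar\Phi-v=\int u\,d\pi_y-\Cov_{\pi_y}(\Phi^y,\partial_vU).
\]
By \eqref{eq:bl}, $\Var_{\pi_y}(\partial_vU)\le h^{-1}\int|Bv|^2d\pi_y\le\alpha b/h$. Lemma~\ref{lem:trace} and \eqref{eq:rho} thus give
\[
\E|\partial_v\bar\Phi-v|^2\le2(C_0+\rho^2)\alpha b\le b/2.
\]
The sampler preserves $\pi_y$, so $\E\bar\Phi(y)=\int x\,\pi_y(dx)$ exactly. Differentiating this identity and using \eqref{eq:bl} again,
\[
v\cdot\E\partial_v\bar\Phi=\frac1h\Var_{\pi_y}(v\cdot x)\le\int v^T(I+B)^{-1}v\,d\pi_y\le|v|^2-\frac b{1+\alpha}.
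\]
Combining the last two displays,
\[
\E|\partial_v\bar\Phi|^2\le|v|^2-\frac{2b}{1+\alpha}+\frac b2\le|v|^2-b\le(1-hm)|v|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Suppose that an image has relative entropy $R$ at the start of a round. Its noisy observation has relative entropy $R'\le R/(1+hm)$ with respect to the corresponding equilibrium law. This is the forward step in the proof of \cite[Theorem 3]{CCSW}. By the chain rule, the conditional law of the image given $y$ has average relative entropy $R-R'$ with respect to $\pi_y$. By \eqref{eq:alz}, the $n_0\ge2N$ steps at least halve this amount. The relative entropy after the round is therefore at most
\[
R'+\tfrac12(R-R')\le(1-hm/4)R.
\]
After $k$ rounds we may consequently replace both images by variables of law $\pi$, outside an event of probability at most $2\sqrt\Delta\,e^{-hmk/8}$.

Let $D_j$ be the root mean square distance between these equilibrium copies after $j$ further rounds. By \eqref{eq:bl}, $D_0\le2\sqrt{N/m}$. In each round the observations $y,y'$ differ by the same vector as the images. Each image, given its own observation, has the corresponding posterior law. So \eqref{eq:rho} allows us to replace the new images by $\bar\Phi(y)$ and $\bar\Phi(y')$, at a cost of $\rho\sqrt h$ each in $L^2$. By Lemma~\ref{lem:contr},
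\[
D_{j+1}\le\sqrt{1-hm}\,D_j+2\rho\sqrt h,
\qquad\text{and hence}\qquad
\frac{D_k}{\sqrt h}\le2\sqrt{\frac N{hm}}\,e^{-hmk/2}+\frac{4\rho}{hm}.
\]

Suppose that the last round starts from $(x,z)$. Until a maximal step fails, the derivatives of the two conditional potentials differ by at most $(L+1/h)|x-z|\le2|x-z|/h$. By \eqref{eq:tv}, each such step fails with probability at most $|x-z|/\sqrt h$. Altogether, the final images differ with probability at most
\[
2\sqrt\Delta\,e^{-hmk/8}+\frac{n_0D_k}{\sqrt h}+Ne^{-n_0/N}.
\]
Here $hm=c/(\kappa\sqrt\ell)$, $hmk\ge cC\ell$ and $\rho\le e^{-C\ell/10}$, while $N$, $\kappa$ and $\Delta$ are each at most $e^\ell$. For a large enough absolute constant $C$, the sum is at most $e^{-\ell}\le\epsilon$.
\end{proof}

\begin{rem*}
Lemmas \ref{lem:energy} and \ref{lem:trace} rest on the same observation. Columns of the Hessian taken from different points can reinforce one another only if the perturbation depends sensitively on the current image. Resampling pixels averages that dependence away, and the resulting gain ($D^2$ in the first lemma, $\sum_id_i$ in the second) pays for the mismatch.

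We do not claim that $\kappa_0$ is optimal, but the Jacobian bound \eqref{eq:jac} cannot hold with any positive rate beyond $3+2\sqrt2\approx5.83$. Take a Gaussian target with $H=I+(\kappa-1)\mathsf P$, where $\mathsf P$ projects onto a fraction $q$ of the rows of a Hadamard matrix. At $t=0$ the left side of \eqref{eq:jac} has derivative $\sum_i(|a_i|^2-1)$. As $q\to1/(\kappa+1)$, every $|a_i|^2$ tends to $(\kappa-1)^2/(4\kappa)$, which exceeds $1$ in that range. This example concerns initial growth only. For $\kappa\ge\kappa_0$ our coalescence result is for the augmented sampler of Theorem~\ref{thm:3}, whose parameters depend on $\epsilon$.
\end{rem*}

\end{document}
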